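# Thompson Sampling for Scalar Linear-Quadratic Control: A Midpoint Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling (TS) for the control of a fixed, unknown, scalar linear system with quadratic cost. Abeille and Lazaric (2017) bounded its regret by $\widetilde O(T^{2/3})$. We give a short, elementary proof of their theorem, based on comparing each sampled parameter with the midpoint between that parameter and the true one. The proof needs no probability of optimism, no Poincaré inequality, no derivative of the Riccati solution and no bound on the cost of switching policies. It covers every admissible system and shows that the same algorithm, with the same tuning, has regret $\widetilde O(\sqrt T)$.

## 1 Introduction

A controller that does not know its system must keep the cost low while collecting the data it needs to improve. Linear-quadratic (LQ) control is the basic continuous model of this conflict. Abbasi-Yadkori and Szepesvári [1] obtained regret $\widetilde O(\sqrt T)$ by following the most favorable plausible model. Thompson sampling (TS) follows a random plausible model instead. Its first frequentist guarantee in LQ control is the $\widetilde O(T^{2/3})$ bound of Abeille and Lazaric [3] for scalar systems. They later obtained $\widetilde O(\sqrt T)$ by resampling at every step [4]. Kargin et al. [8] reached that rate in higher dimension by adding an exploration phase.

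In this paper we reprove the theorem of [3] by relating two errors of a sampled model. Its *gain error* determines the regret. Its *prediction error* is small on average along the trajectory, by the usual least-squares argument. A model can predict perfectly and still prescribe a wrong gain, but two observations show that such models do little harm. **1)** If a model has a large gain error and a small prediction error, then its midpoint with the true model is admissible and has a large prediction error. **2)** The sampling density at the midpoint is at least a constant times the density at the model. Hence the expected squared gain error is at most a constant times the expected prediction error, and it only remains to sum over time.

We import two standard results: the solvability of the Riccati equation and the least-squares confidence ellipsoid. Everything else, including the bound on the state, is proved here.

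## 2 Preliminaries

**The control problem.** The state and the control are real numbers, with $x_0=0$ and
$$x_{t+1}=A_*x_t+B_*u_t+\epsilon_{t+1},\qquad c_t=Qx_t^2+Ru_t^2 .$$
The weights $Q,R>0$ are known and $\theta_*=(A_*,B_*)^\top$ is unknown. Let $\mathcal F_t$ be the history up to and including the choice of $u_t$.

**Assumption 1.** Given $\mathcal F_t$, the noise $\epsilon_{t+1}$ has mean $0$ and variance $1$, and $\mathbb E[e^{s\epsilon_{t+1}}\mid\mathcal F_t]\le e^{s^2L^2/2}$ for all real $s$.

**Proposition 1** ([9]). *Let $\theta=(A,B)^\top$ be stabilizable, that is, $|A+Bk|<1$ for some $k$. Then there is a unique $P=P(\theta)>0$ such that*
$$P=Q+A^2P-A^2B^2P^2/M,\qquad\text{where } M=R+B^2P .$$
*The optimal average cost is $P$, the optimal gain is $K=-ABP/M$, and $A_c=A+BK$ satisfies $|A_c|<1$.*

We set $P(\theta)=\infty$ for all other $\theta$. A star denotes evaluation at $\theta_*$.

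**Assumption 2.** $\theta_*\in\mathcal S=\{\theta:P(\theta)\le D,\ \|\theta\|\le S\}$, where $D>Q$ and $S>0$.

These are the hypotheses of [3], where the variance and tail conditions appear in Proposition 3. The conditions $D>Q$ and $S>0$ are implicit there: otherwise $\mathcal S$ has zero area and rejection sampling never stops.

Take a stabilizable $\theta$ and any gain $k$, and write $\kappa=A+Bk$. Completing the square in $k$, and then differentiating in $k$, gives
$$Q+Rk^2=P(1-\kappa^2)+M(k-K)^2,\tag{1}$$
$$Rk=-PB\kappa+M(k-K).\tag{2}$$
Add $B\kappa$ times (1) to $(1-\kappa^2)$ times (2). Since $B(k-K)=\kappa-A_c$, the result is
$$Rk(1-\kappa^2)+B\kappa(Q+Rk^2)=M(1-\kappa A_c)(k-K).\tag{3}$$
Identity (1) also shows that, for every $\theta$ and $k$,
$$|\kappa|<1\quad\Longrightarrow\quad P(\theta)\le\frac{Q+Rk^2}{1-\kappa^2}.\tag{4}$$
With $k=K$, it shows that on $\mathcal S$ we have $|K|\le\bar K:=\sqrt{D/R}$ and $|A_c|\le\rho:=\sqrt{1-Q/D}<1$.

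**The learning problem.** The regret is $\mathrm{Reg}(T)=\sum_{t=0}^T(c_t-P_*)$. Fix $\lambda>0$ and $\delta\in(0,1)$. Put $\delta'=\delta/(8T)$, $z_t=(x_t,u_t)^\top$ and
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1},\qquad \beta_t=L\sqrt{2\log\frac{\sqrt{\det V_t}}{\lambda\delta'}}+\sqrt\lambda\,S .$$
Let $\widehat E_t$ be the event $\|\widehat\theta_t-\theta_*\|_{V_t}\le\beta_t$, where $\|v\|_V^2=v^\top Vv$.

**Proposition 2** (Theorem 2 in [2]). *Under Assumptions 1 and 2, for any adapted controls, the events $\widehat E_t$, $t\ge0$, hold simultaneously with probability at least $1-\delta'$.*

Throughout, $\ell=\log(1/\delta')\ge2$. The constants $C_i$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $Q,R,D,S,L,\lambda$.

## 3 Thompson Sampling for LQR

We recall the algorithm of [3], which has a maximal episode length $\tau$.

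> An episode starts at time $0$. After an episode starts at time $s$, the next one starts at the first $t$ with $\det V_t>2\det V_s$ or $t=s+\tau$.
>
> If an episode starts at $t$, draw $\eta_t\sim\mathcal N(0,I_2)$ repeatedly until $\widetilde\theta_t=\widehat\theta_t+\beta_tV_t^{-1/2}\eta_t$ lies in $\mathcal S$. Otherwise keep $\widetilde\theta_t=\widetilde\theta_{t-1}$.
>
> Play $u_t=K_tx_t$, where $K_t=K(\widetilde\theta_t)$.

Let $U\subset\{0,\dots,T\}$ be the set of starting times. Let $\mathcal F_t^x$ be the history after $x_t$ is observed and before any draw at time $t$. Given $\mathcal F^x_t$, a new sample has the law $\mathcal N(\widehat\theta_t,\beta_t^2V_t^{-1})$ conditioned on $\mathcal S$. Since $V_{t+1}$ is $\mathcal F_t$-measurable, so is the event $\{t+1\in U\}$.

## 4 Theoretical Analysis

**Theorem 1.** *Under Assumptions 1 and 2, for all integers $T,\tau\ge1$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
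$$\mathrm{Reg}(T)\lesssim \sqrt T\,\log^6(8T/\delta)+\tau\log^3(8T/\delta).$$

The tuning in [3] is $\tau=O(T^{1/3})$. For that choice, the inequality $\ell^6\sqrt T\le T^{2/3}+\ell^{24}$ gives
$$\mathrm{Reg}(T)\lesssim \ell^6\sqrt T\lesssim T^{2/3}+\log^{24}(1/\delta).$$
This contains the bound $\widetilde O\big(T^{2/3}\sqrt{\log(1/\delta)}\big)$ of [3, Theorem 1]. The $\widetilde O$ there also hides powers of $\log(1/\delta)$, through the confidence radii and the state bound. It has to: for Gaussian noise and fixed $T$, the cost $Q\epsilon_1^2$ alone has a $(1-\delta)$-quantile of order $\log(1/\delta)$.

### 4.1 Setting the Stage

For $\theta\in\mathcal S$, define the gain error and the prediction error
$$\Delta(\theta)=K(\theta)-K_*,\qquad e(\theta)=(A_*-A)+(B_*-B)K(\theta).$$
Both are $O(1)$. We write $\Delta_t=\Delta(\widetilde\theta_t)$ and $e_t=e(\widetilde\theta_t)$, so that $e_tx_t=(\theta_*-\widetilde\theta_t)^\top z_t$. We also use the martingale differences
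$$\xi_{t+1}=x_{t+1}^2-(\theta_*^\top z_t)^2-1 .$$

**Concentration events.** The next two lemmas are proved in the appendix.

**Lemma 1.** *There are a deterministic $X$ with $1\le X\lesssim\ell$ and an event $E$ of probability at least $1-(2T+3)\delta'$ on which, for all $t\le T$, the event $\widehat E_t$ holds and*
$$|x_t|\le X,\qquad\|\widetilde\theta_t-\theta_*\|_{V_t}\le X,\qquad\log(\det V_{T+1}/\lambda^2)\le X .$$

**Lemma 2.** *Let $w_t$ be $\mathcal F_t$-measurable with $|w_t|\lesssim1$. On $E$, outside an event of probability at most $\delta'$, we have $\sum_{t=0}^Tw_t\xi_{t+1}\lesssim\ell^2\sqrt T$.*

**Regret decomposition.** Apply (1) to $\theta_*$ with $k=K_t$ and multiply by $x_t^2$:
$$c_t-P_*=M_*\Delta_t^2x_t^2+P_*(x_t^2-x_{t+1}^2)+P_*\xi_{t+1}.$$
The middle term telescopes and $x_0=0$, so
$$\mathrm{Reg}(T)\le M_*G+P_*\sum_{t=0}^T\xi_{t+1},\qquad G:=\sum_{t=0}^T\Delta_t^2x_t^2 .\tag{5}$$
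By Lemma 2, it remains to bound $G$.

### 4.2 Related Work and Challenges

**Proofs through optimism.** The analyses in [3, 4, 8] expand the regret around the value function of the *sampled* model. This produces a cost for each policy switch, as well as the sum of the differences $P(\widetilde\theta_t)-P_*$. In [3], that sum is controlled by a lower bound on the probability that $P(\widetilde\theta_t)\le P_*$, a formula for $\nabla P$ and a weighted $L^1$ Poincaré inequality. The later papers keep the appeal to optimism: [4] adds a finer bound on the switching cost, and [8] a multidimensional bound on the probability of optimism.

Optimism is also not always available. If $A_*=0$, the optimistic models form the line $A=0$, which is sampled with probability zero.

**Proofs through the gain error.** The expansion (5) around the *true* value function is classical and has no switching term. Faradonbeh et al. [6] use squared gain errors in this way to obtain asymptotic rates for randomized controllers started from a stabilizing gain. The obstacle is that $e(\theta)=0$ does not imply $\Delta(\theta)=0$. This is the closed-loop identification problem studied by Polderman [10]. It is observed in [6] that the set $\{e=0\}$ has measure zero, so that randomization avoids it. For linear bandits, Abeille et al. [5] likewise show that non-optimistic samples explore.

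Lemma 4 below is a quantitative statement in this spirit. It concerns a single draw, so we never need a lower bound on the growth of $V_t$.

**Borrowed tools.** The left side of (3) is the numerator of the scalar policy gradient (cf. [7]). Bounding the state by showing that few steps can expand it is an idea of [1], which we implement by interpolating an affine function. Estimate (8) below is the elliptical potential argument of [1, 2].

### 4.3 Bounding the Gain Error

**The midpoint.** Extend $e$ by zero outside $\mathcal S$, and write $\theta'=(\theta+\theta_*)/2$. The set $\mathcal S$ need not be convex, so $\theta'$ may lie outside it.

**Lemma 3.** *For every $\theta\in\mathcal S$, we have $\Delta(\theta)^2\lesssim|e(\theta)|+|e(\theta')|$.*

*Proof.* Write $k=K(\theta)$, $a=A_c(\theta)$, $e=e(\theta)$ and $d=B_*-B$. As $\Delta$ is bounded, we may assume $|e|\le(1-\rho)/2$.

For $s\in[0,1]$ let $\theta_s=\theta+s(\theta_*-\theta)$. Under the gain $k$, this system has closed loop $\kappa_s=a+se$, and $|\kappa_s|\le(1+\rho)/2$. So $\theta_s$ is stabilizable, and $P(\theta_s)\lesssim1$ by (4). Since also $\|\theta_s\|\le S$, the factor $m_s=M(\theta_s)(1-\kappa_sA_c(\theta_s))$ lies between two positive constants.

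Apply (3) to $\theta_s$ and $k$. Its left side is $Rk(1-\kappa_s^2)+(B+sd)\kappa_s(Q+Rk^2)$, and it vanishes at $s=0$ because $k=K(\theta)$. Hence
$$m_s\,\big(k-K(\theta_s)\big)=s\,da\,(Q+Rk^2)+O(|e|).$$
Put $k'=K(\theta')$. Taking $s=1$ gives $|\Delta(\theta)|\lesssim|da|+|e|$. Taking $s=\frac12$ gives $|da|\lesssim|k-k'|+|e|$. As $|a|\le1$ and $|e|\le1$, it follows that
$$\Delta(\theta)^2\lesssim\min\big(|d|,|k-k'|\big)^2+|e| .\tag{6}$$

If $\theta'\in\mathcal S$, the definition of $e(\cdot)$ gives $d(k-k')=e-2e(\theta')$, and (6) proves the claim.

If $\theta'\notin\mathcal S$, then $P(\theta')>D\ge P(\theta)$, because $\|\theta'\|\le S$. Using (1) at $\theta'$ and at $\theta$,
$$R(k-k')^2\le P(\theta)(1-a^2)-P(\theta')(1-\kappa_{1/2}^2)\le P(\theta)(\kappa_{1/2}^2-a^2)\le D|e| ,$$
and again (6) proves the claim. ∎

**From the midpoint to the sample.**

**Lemma 4.** *There is a constant $C_0$ such that, on $\{t\in U\}\cap\widehat E_t$,*
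$$\mathbb E[\Delta_t^2\mid\mathcal F_t^x]\le C_0\,\mathbb E\big[|e_t|\mid\mathcal F_t^x\big].$$

*Proof.* Let $\varphi$ be the density of $\mathcal N(\widehat\theta_t,\beta_t^2V_t^{-1})$. By convexity and $\widehat E_t$,
$$\|\theta'-\widehat\theta_t\|_{V_t}^2\le\tfrac12\|\theta-\widehat\theta_t\|_{V_t}^2+\tfrac12\beta_t^2 .$$
So $\varphi(\theta)\le\exp(1/4)\,\varphi(\theta')\le2\varphi(\theta')$ for every $\theta$. The map $\theta\mapsto\theta'$ divides areas by $4$, and $e$ vanishes outside $\mathcal S$. Therefore
$$\int_{\mathcal S}|e(\theta')|\varphi(\theta)\,d\theta\le2\int_{\mathbb R^2}|e(\theta')|\varphi(\theta')\,d\theta=8\int_{\mathcal S}|e(\theta)|\varphi(\theta)\,d\theta .$$
Now integrate Lemma 3 against $\varphi$ over $\mathcal S$ and divide by $\int_{\mathcal S}\varphi$. ∎

### 4.4 Final Bound

**Removing the expectations.** Let $b$ be a constant bound for $\Delta^2+2C_0|e|$ on $\mathcal S$, and put $W_t=\Delta_t^2-2C_0|e_t|$. Write $\mathbb E_t$ for expectation given $\mathcal F_t^x$. On $\{t\in U\}\cap\widehat E_t$, Lemma 4 gives
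$$\mathbb E_tW_t\le-C_0\mathbb E_t|e_t|,\qquad\mathbb E_tW_t^2\le3bC_0\,\mathbb E_t|e_t| .$$
Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E_t\exp(\mu W_t)\le1$ for $0\le\mu\le1/(3b)$.

Take any $\mathcal F_t^x$-measurable weights $\omega_t\in[0,1]$. By successive conditioning, $\exp\big(\sum_{t\in U}\mathbf 1_{\widehat E_t}\omega_tW_t/(3b)\big)$ has mean at most $1$. By Markov's inequality, on $E$ and outside an event of probability at most $\delta'$,
$$\sum_{t\in U}\omega_t\Delta_t^2\lesssim\sum_{t\in U}\omega_t|e_t|+\ell .\tag{7}$$

**Summing the prediction errors.** From now on we work on $E$. Let $q_t=\|z_t\|_{V_t^{-1}}^2\lesssim\ell^2$. We have $q_t\le(1+q_t)\log(1+q_t)$ and $\prod_{t\le T}(1+q_t)=\det V_{T+1}/\lambda^2$, so $\sum_{t\le T}q_t\lesssim\ell^3$. By Cauchy–Schwarz, $|e_tx_t|\le X\sqrt{q_t}$, and then
$$\sum_{t=0}^T|e_t|x_t^2\le X^2\sqrt{(T+1)\textstyle\sum_{t\le T} q_t}\lesssim\ell^4\sqrt T .\tag{8}$$

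**Putting the bounds together.** If $\tau=1$, every step starts an episode. Then (7) with $\omega_t=\min(x_t^2/X^2,1)$ and (8) give $G\lesssim\ell^4\sqrt T$.

Let $\tau\ge2$. Put $w_t=|e_t|$ if $t<T$ and $t+1\notin U$, and $w_t=0$ otherwise. This weight is $\mathcal F_t$-measurable, and $w_t\le|e_{t+1}|$ for $t<T$. Since $1\le x_{t+1}^2-\xi_{t+1}$, estimate (8) and Lemma 2 with weights $-w_t$ give
$$\sum_{t=0}^Tw_t\le\sum_{t=0}^T|e_t|x_t^2-\sum_{t=0}^Tw_t\xi_{t+1}\lesssim\ell^4\sqrt T .$$
An episode of full length $\tau$ starting at $s$ contributes $(\tau-1)|e_s|\ge\tau|e_s|/2$ to the left side. Any shorter episode is the last one or doubles the determinant, so there are $O(\ell)$ of them. Hence
$$\tau\sum_{s\in U}|e_s|\lesssim\ell^4\sqrt T+\tau\ell .$$
Now (7) with $\omega_t=1$ yields
$$G\le X^2\tau\sum_{s\in U}\Delta_s^2\lesssim\ell^6\sqrt T+\ell^3\tau .$$

In both cases, insert the bound on $G$ into (5) and apply Lemma 2 with weights $1$. We have used $E$, inequality (7) once, and Lemma 2 at most twice. The total failure probability is at most $(2T+6)\delta'\le\delta$. This proves Theorem 1. ∎

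## 5 Discussion

The exploration of TS enters the proof only through Lemma 4, which compares the sampling law with a copy of itself contracted toward $\theta_*$. The normalizing constant of the rejection step cancels in that comparison. As a result, parameters on the boundary of $\mathcal S$ need no separate treatment. Neither does the case $A_*=0$.

The theorem also shows that the exponent $2/3$ in [3] comes from the analysis: every episode cap $1\le\tau\le\sqrt T$ gives regret $\widetilde O(\sqrt T)$. We have not optimized the logarithmic factors. Like the theorem of [3], the result is scalar, and we do not know whether Lemma 3 has a matrix analogue.

## Appendix A. Proof of Lemma 1

**The event.** For $s\in U$, let $Z_s$ be the probability, given $\mathcal F_s^x$, that one draw is accepted. A standard planar Gaussian satisfies $\mathbb P(\|\eta\|^2>2y)=\exp(-y)$. So the accepted draw satisfies
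$$\|\eta_s\|^2\le2\log\frac1{Z_s\delta'}$$
with conditional probability at least $1-\delta'$. Let $E$ be the event that this holds for all $s\in U$, that every $\widehat E_t$ holds, and that $|\epsilon_{t+1}|\le L\sqrt{2\log(2/\delta')}$ for all $t\le T$. A union bound gives $\mathbb P(E)\ge1-(2T+3)\delta'$.

The rest of the proof is deterministic. Fix a trajectory in $E$, and put $v=\lambda_{\max}(V_{T+1})/\lambda\ge1$ and $g=\log(v/\delta')\ge\ell$. Then $\beta_t^2\lesssim g$ for $t\le T$.

**The samples.** Define $r\ge0$ by $r^2=1-(Q+RK_*^2)/D$. By (1), this is possible and $r\ge|A_c(\theta_*)|$. The convex set
$$\mathcal C=\{\theta:\|\theta\|\le S,\ |A+BK_*|\le r\}$$
therefore contains $\theta_*$, and it lies in $\mathcal S$ by (4). By (2), $|K_*|\lesssim r$, so $1-Q/D=r^2+RK_*^2/D\lesssim r^2$. Thus $r\gtrsim1$, and $\mathcal C$ has area $\gtrsim1$.

Shrink $\mathcal C$ toward $\theta_*$ by the factor $v^{-1/2}$. This gives a subset of $\mathcal S$ of area $\gtrsim1/v$ on which $\|\theta-\theta_*\|_{V_s}\le2S\sqrt\lambda\le2\beta_s$. On this subset $\|\theta-\widehat\theta_s\|_{V_s}\le3\beta_s$, so the Gaussian density is at least $\lambda\exp(-9/2)/(2\pi\beta_s^2)$. Hence $Z_s\gtrsim1/(vg)$. It follows that $\|\eta_s\|^2\lesssim g$ and
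$$\|\widetilde\theta_s-\theta_*\|_{V_s}\le\beta_s(1+\|\eta_s\|)\lesssim g .$$

If $t$ belongs to the episode starting at $s$, the eigenvalues of $V_s^{-1}V_t$ are at least $1$ and have product at most $2$, so $V_t\preceq2V_s$. Thus, with $\gamma=C_1g$ for a suitable $C_1$,
$$\|\widetilde\theta_t-\theta_*\|_{V_t}\le\gamma\quad\text{and}\quad|\epsilon_{t+1}|\le\gamma\qquad\text{for all }t\le T .$$

**The states.** Let $h=(1-\rho)/3$ and $\nu=h/(1+8S\bar K/h)\le h$. Call $t\le T$ *bad* if $|x_t|\ge\gamma/\nu$ and $|e_t|>2h$. We claim that at most two times are bad.

The affine function $f_t(k)=(\theta_*-\widetilde\theta_t)^\top\binom1k$ has slope at most $2S$ in absolute value, and $f_t(K_t)=e_t$. If $s<t$ and $s$ is bad, then $V_t\succeq z_sz_s^\top$ gives $|f_t(K_s)|\le\gamma/|x_s|\le\nu$.

Suppose $i<j<t$ are all bad. From $|f_j(K_i)|\le h$ and $|f_j(K_j)|>2h$ we get $|K_i-K_j|>h/(2S)$. Since $|f_t|\le\nu$ at both $K_i$ and $K_j$, the slope of $f_t$ is at most $4S\nu/h$ in absolute value. Then $|e_t|\le\nu+8S\bar K\nu/h=h$, a contradiction.

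With $\Lambda=1+S(1+\bar K)$, we always have $|x_{t+1}|\le\Lambda\max(|x_t|,\gamma/\nu)$. If $|x_t|\ge\gamma/\nu$ and $t$ is not bad, then
$$|x_{t+1}|=\big|(A_c(\widetilde\theta_t)+e_t)x_t+\epsilon_{t+1}\big|\le(\rho+2h+\nu)|x_t|\le|x_t| .$$
So $\max(|x_t|,\Lambda\gamma/\nu)$ can grow only at a bad time, and then by a factor of at most $\Lambda$. Therefore $|x_t|\le\Lambda^3\gamma/\nu\lesssim g$ for all $t\le T$.

**Bounding $g$.** The state bound gives $v\lesssim Tg^2$, so $g\le2\ell+2\log g+O(1)$. This forces $g\lesssim\ell$. Since $\log(\det V_{T+1}/\lambda^2)\le2g$, all three bounds hold with $X$ a constant multiple of $\ell$. ∎

## Appendix B. Proof of Lemma 2

We have $\xi_{t+1}=2(\theta_*^\top z_t)\epsilon_{t+1}+\epsilon_{t+1}^2-1$, so $|\xi_{t+1}|\lesssim X(1+\epsilon_{t+1}^2)$ whenever $|x_t|\le X$. For a large enough $C_2$, the variables
$$Y_t=\frac{w_t\,\xi_{t+1}\,\mathbf 1\{|x_t|\le X\}}{C_2X}$$
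satisfy $\mathbb E[Y_t\mid\mathcal F_t]=0$ and $|Y_t|\le1+\epsilon_{t+1}^2/(4L^2)$.

Averaging the inequality in Assumption 1 over $s\sim\mathcal N(0,1/(2L^2))$ gives $\mathbb E[\exp(\epsilon_{t+1}^2/(4L^2))\mid\mathcal F_t]\le\sqrt2$. Hence $\mathbb E[\exp|Y_t|\mid\mathcal F_t]\le4$.

Let $\mu=(T+1)^{-1/2}$. The inequality $\exp(\mu y)\le1+\mu y+\mu^2\exp|y|$ gives
$$\mathbb E\exp\Big(\mu\sum_{t=0}^TY_t\Big)\le(1+4\mu^2)^{T+1}\le\exp(4).$$
By Markov's inequality, $\sum_tY_t\le(4+\ell)\sqrt{T+1}$ with probability at least $1-\delta'$. On $E$ all the indicators equal $1$, and multiplying by $C_2X\lesssim\ell$ finishes the proof. ∎
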